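\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Sparse affiliation networks with dependent edges and an increasing number of degree parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponential random graph models for affiliation networks describe dependence between memberships by three-paths and alternating $k$-two-paths. We give an asymptotic theory for these terms, based on one network and allowing arbitrary degree terms. Let $N$ be the number of edges, and let $D$ and $B$ bound the degrees of events and actors. We assume that $\rho=D^2B/N\to0$, that $B=O(\log(1/\rho))$, and that the three-path coefficient is of order $1/(BD)$. Let $\gamma$ be the coefficient of the alternating statistic for pairs of events. For every fixed $\gamma$ with $-\gamma B\le(2-\epsilon)\log(1/\rho)$, the conditional maximum likelihood estimator of the two coefficients is consistent and asymptotically normal, provided that an explicit four-cycle intensity diverges and the degrees are not nearly constant in either mode. The four-cycle condition is necessary in the conditional model. Without three-path and event-star terms, and under growth conditions on the degrees, we also obtain uniformly consistent and asymptotically normal estimators of the differences of the event parameters. The constant $2$ locates a phase transition. When the event degrees diverge and are comparable, almost all two-paths through actors with degree above the threshold are closed, and almost none through actors below it.

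\vskip5pt\noindent
\textbf{Key words}: Affiliation networks; Alternating $k$-two-paths; Asymptotic normality; Cluster expansion; Conditional maximum likelihood; Degeneracy.

\noindent\textbf{Mathematics Subject Classification:} 62F12, 62E20, 05C80.
\end{abstract}

\section{Introduction}

An affiliation network records which of $n$ actors take part in which of $m$ events, such as students in clubs or directors on boards. A model for such data has two tasks. It must let actors and events differ in their degrees. It must also let memberships depend on each other, because two events that share one member are often more likely to share a second.

The first task is well understood when edges are independent. \citet{Zhang} gave one parameter to each node and studied the uniform consistency and asymptotic normality of the maximum likelihood estimator (MLE). \citet{Haberman} had treated bounded parameters in the Rasch model, and \citet{Wu} add covariates. For the second task, \citet{Wang} adapted the specifications of \citet{Snijders} to two modes, using stars, three-paths and alternating $k$-two-paths. These models are now part of standard software. \citet{Stivala} survey their use and the difficulties met in fitting them. \citet{Zhang} end their paper by discussing such terms as additions to the degree model, and point out that nothing had been proved about them.

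The theory available for dependent edges concerns other models. \citet{CD} and \citet{Cook} describe the typical structure of one-mode models built from subgraph densities. \citet{Mukherjee} studies statistics that are functions of the degrees. \citet{Chakraborty} estimate the two parameters of a sparse model that counts vertices in triangles. Closest to our question, \citet{SS} prove consistency for geometrically weighted terms when dependence is confined to known blocks, and \citet{Stewart} obtain convergence rates in a generalized $\beta$-model whose dependence is controlled by known overlapping subpopulations. We know of no limit distribution for estimators in the models of \citet{Wang}, which have no such structure.

In this paper, we analyze the sparse model that contains arbitrary degree terms, the three-path count and one alternating two-path statistic. Under the sparsity and scaling conditions of Section~\ref{s:results}, we obtain four results.
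\begin{enumerate}
\item Up to an explicit threshold, the conditional MLE of the dependence parameters is asymptotically normal if a four-cycle intensity diverges and the degrees vary enough. For bounded actor degrees, this covers all fixed parameter values, however large.
\item In the same range, with the three-path coefficient known, we find the exact condition under which the decay parameter of the alternating statistic can be estimated in the conditional model.
\item Without three-path and event-star terms, and with degrees that grow fast enough, the differences of the $m$ event parameters can be estimated uniformly, with normal limits. These are counterparts, for dependent edges, of the two theorems of \citet{Zhang}.
\item For comparable and diverging event degrees, the threshold is a phase transition. We identify the actors that it affects.
\end{enumerate}

The main step is to show that the normalizing constant, given the degrees, has no complex zeros up to the threshold. We remove the degree constraints by a Gaussian integral and expand the integrand in clusters of short cycles. The tools are the cluster expansion of \citet{KP}, the Wick formula for permanents \citep[Chapter~3]{Barvinok}, and doubly stochastic scaling as in \citet{McCullagh}. Writing an inclusion--exclusion sum over permutations as an integral is a classical device \citep[see][]{GM}, as is the passage from zero-free regions to normal limits \citep[see][]{LPRS}. Sparse bipartite graphs with given degrees and no four-cycles were counted by \citet{BG}, using switchings.

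Section~\ref{s:model} defines the model and Section~\ref{s:results} states the theorems. Section~\ref{s:examples} works out examples, and Section~\ref{s:discussion} discusses what remains open. The proofs are in the appendix.

\section{Model}\label{s:model}

\subsection{Notations}

Let $x_{ij}=1$ if actor $j\le n$ belongs to event $i\le m$, and $x_{ij}=0$ otherwise. The degrees are $d_i=\sum_jx_{ij}$ and $b_j=\sum_ix_{ij}$, collected in vectors $\bd$ and $\bb$. The number of edges is $N=\sum_id_i$. Two events share $L_{ii'}=\sum_jx_{ij}x_{i'j}$ actors. Write $(a)_k=a(a-1)\cdots(a-k+1)$ and $a_+=\max(a,0)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

For a decay parameter $\lambda\ge1$, put $q=1-1/\lambda$, with $0^0=1$. The three-path count and the alternating $k$-two-path statistic are
\[
T(x)=\sum_{i,j}x_{ij}(d_i-1)(b_j-1),\qquad K(x)=\lambda\sum_{i<i'}\bigl(1-q^{L_{ii'}}\bigr).
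\]
The statistic $K$ is also called the geometrically weighted dyadwise shared partner statistic. Its version for pairs of actors is obtained by exchanging the two modes throughout.

\subsection{An affiliation model with dependent edges}

We consider
\begin{equation}\label{model}
\PP(X=x)\propto h(\bd,\bb)\exp\{\sigma T(x)+\gamma K(x)\},
\end{equation}
where $h\ge0$ is an unknown function. The model of \citet{Zhang} has $h=\exp(\boldsymbol\alpha^\top\bd+\boldsymbol\beta^\top\bb)$ and $\sigma=\gamma=0$. All star counts and alternating star statistics can be absorbed in $h$.

An actor with few memberships carries little information about its own parameter. As in \citet{Andersen}, we therefore condition on the degrees, which eliminates $h$. The \emph{conditional model} gives weight $\exp(\sigma T+\gamma K)$ to each network with degrees $(\bd,\bb)$, and the \emph{conditional MLE} maximizes its likelihood.

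The number of two-paths $S=\sum_j\binom{b_j}2=\sum_{i<i'}L_{ii'}$ is fixed by the degrees, and
\begin{equation}\label{R}
R:=S-K=\sum_{i<i'}\psi(L_{ii'}),\qquad \psi(L)=\sum_{l=0}^{L-1}(1-q^l).
\end{equation}
Here $\psi$ is nondecreasing, $0\le\psi(L)\le(L-1)_+$ and $\psi(2)=1/\lambda$. Given the degrees, it is thus a \emph{negative} $\gamma$ that favors four-cycles. The statistic $R$ is the alternating four-cycle statistic of \citet{Stivala}, so our conditional results also cover that specification.

\section{Asymptotic results}\label{s:results}

Consider degree sequences indexed by $n\to\infty$. Let $D,B\ge2$ be integers with $d_i\le D$ and $b_j\le B$, and put
\[
\rho=\frac{D^2B}{N},\qquad \ell=\log\frac1\rho,\qquad \sigma=\frac{\theta}{BD}.
\]
If edges are placed at random, two events share $O(\rho)$ actors on average. The scaling of $\sigma$ keeps the three-path weight of each edge bounded. The parameters $\theta$, $\gamma$ and $\lambda$ are fixed unless stated otherwise. We use two conditions:
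\begin{itemize}
\item[(C1)] $\rho\to0$ and $B=O(\ell)$;
\item[(C2)] $\limsup\,(-\gamma)B/(2\ell)<1$.
\end{itemize}
Condition (C2) holds automatically if $\gamma\ge0$ or $B=o(\ell)$.

By \citet{Sinkhorn}, there are positive numbers $r_i,r'_j$ such that $W_{ij}=r_ir'_je^{\sigma(d_i-1)(b_j-1)}$ satisfies $\sum_id_iW_{ij}=\sum_jb_jW_{ij}=N$. If $\theta=0$, then $W_{ij}=1$. The intensity of $k$-two-paths is
\[
\mu_k=N^{-2k}\sum_{i<i'}(d_i)_k(d_{i'})_k\sum_{j_1<\dots<j_k}\ \prod_{l=1}^k(b_{j_l})_2W_{ij_l}W_{i'j_l}.
\]
In particular, $\mu_2$ is the intensity of four-cycles. We measure the spread of the degrees by $v=\Var(d_I/D)\Var(b_J/B)$, where $\PP(I=i)=d_i/N$ and $\PP(J=j)=b_j/N$. The diagonal entries of the conditional Fisher information are $V_\theta=\Var(T)/(BD)^2$ and $V_\gamma=\Var(K)$.

Our first theorem, proved in Appendix A, concerns the dependence parameters when $\lambda$ is known.

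\begin{theorem}\label{t:main}
Assume (C1) and (C2) in the conditional model.

(i) If $\mu_2\to\infty$ and $\log(1/v)=o(\ell)$, then the conditional MLE $(\hat\theta,\hat\gamma)$ exists and is unique with probability tending to one, and
\[
\bigl(V_\theta^{1/2}(\hat\theta-\theta),\ V_\gamma^{1/2}(\hat\gamma-\gamma)\bigr)\xrightarrow{d}N(0,I_2).
\]
Moreover, $cNv\le V_\theta\le CN$ and $V_\gamma=(1+o(1))\lambda^{-2}e^{-\gamma/\lambda}\mu_2$. The limit is unchanged if $V_\theta$ and $V_\gamma$ are evaluated at the estimates. If $\theta$ is known, the assertions about $\hat\gamma$ need no condition on $v$.

(ii) If $\mu_2=O(1)$ and $\gamma'\ne\gamma$ is close enough to $\gamma$, then no estimator is consistent at both $\gamma$ and $\gamma'$, even if $\theta$ is known.
\end{theorem}

\begin{remark}
When $\mu_2\to\infty$, the proof also gives $\lambda R/\mu_2\to e^{-\gamma/\lambda}$ in probability. So $(\lambda/R)^{1/2}$ is a valid standard error for $\hat\gamma$. If $\theta$ is known, $\lambda\log\{\mu_2/(\lambda R)\}$ is a consistent estimator of $\gamma$ that needs no simulation.
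\end{remark}

In the curved family of \citet{HH}, the decay parameter is estimated too. This requires more data. Let $M_k$ be the number of pairs of events with $L_{ii'}=k$, and put $\hat a_k=\log(M_k/\mu_k)$. The next theorem is also proved in Appendix A.

\begin{theorem}\label{t:decay}
Assume (C1) and (C2) in the conditional model, with $\theta$ known and $\gamma\ne0$. If $\mu_3\to\infty$, then $\tilde\lambda=(3-\hat a_3/\hat a_2)^{-1}$ and $\tilde\gamma=-\tilde\lambda\hat a_2$ are consistent. If $\mu_3=O(1)$, then no estimator of $\lambda$ is consistent throughout a neighborhood of $(\gamma,\lambda)$.
\end{theorem}

We turn to the event parameters, so the degrees are now random. Take
\begin{equation}\label{model2}
\PP(X=x)\propto h_0(\bb)\exp\{\boldsymbol\alpha^\top\bd+\gamma K(x)\},
\end{equation}
where $h_0$ is arbitrary and $\lambda$ is known. Let $Q(\bd;\gamma)$ be the sum of $e^{\gamma K(x)}$ over all networks with degrees $(\bd,\bb)$. With $\mathbf e_i$ the $i$th unit vector and $\hat\gamma$ the conditional MLE for $\theta=0$, we estimate $\alpha_i-\alpha_{i'}$ by
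\[
\hat\delta_{ii'}=\log Q(\bd;\hat\gamma)-\log Q(\bd+\mathbf e_i-\mathbf e_{i'};\hat\gamma).
\]
At this value, moving one unit of degree from $i'$ to $i$ leaves the fitted probability of the degree sequence unchanged. The following theorem is proved in Appendix B.

\begin{theorem}\label{t:alpha}
In model \eqref{model2}, let $D$, $B$ and $d_*$ be nonrandom, with $d_*/\log m\to\infty$. Suppose that, with probability tending to one, $(\bd,\bb)$ lies in a set $\mathcal D_n$ on which (C1) and (C2) hold uniformly, $\min_id_i\ge d_*$ and $\mu_2\ge cD$. Then
\[
\max_{i\ne i'}\bigl|\hat\delta_{ii'}-(\alpha_i-\alpha_{i'})\bigr|=O_p\Bigl(\sqrt{\log m/d_*}\Bigr).
\]
For any nonrandom pair $i\ne i'$,
\[
\frac{\hat\delta_{ii'}-(\alpha_i-\alpha_{i'})}{(1/d_i+1/d_{i'})^{1/2}}\xrightarrow{d}N(0,1).
\]
\end{theorem}

Finally, we describe what happens at the boundary of (C2). For an actor with $b_j\ge2$, let $c_j(k)$ be the proportion of its $\binom{b_j}2$ pairs of events that have $L_{ii'}\ge k$. Thus $c_j(2)$ is the proportion of its two-paths that are closed into four-cycles, which is the redundancy coefficient of \citet{Latapy}. The last theorem is proved in Appendix C.

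\begin{theorem}\label{t:phase}
Assume (C1) in the conditional model. Suppose that $d_*=\min_id_i\to\infty$ and $\log(D/d_*)=o(\ell)$. Let $\gamma$ depend on $n$ in any way with $|\gamma|B=O(\ell)$. For $\epsilon\in(0,1)$, put
\[
J_-=\{j:b_j\ge2,\ -\gamma b_j\le2(1-\epsilon)\ell\},\qquad
J_+=\{j:b_j\ge2,\ -\gamma b_j\ge2(1+\epsilon)\ell\}.
\]
Then, for every fixed $k\ge2$,
\[
\frac1N\sum_{j\in J_-}b_jc_j(2)\xrightarrow{p}0,\qquad
\frac1N\sum_{j\in J_+}b_j\{1-c_j(k)\}\xrightarrow{p}0 .
\]
\end{theorem}

\begin{remark}
For $\gamma<0$, the critical actor degree is $2\ell/|\gamma|$. It does not depend on $\theta$ or $\lambda$. In particular, no fixed choice of the decay parameter moves the transition.
\end{remark}

\section{Examples}\label{s:examples}

\begin{example}[Many actors, each with few memberships]
Let $2\le b_j\le B$ with $B$ fixed, let $d_i\asymp D\asymp n/m$, and let $m\ll n\ll m^2$. Then $\rho\asymp n/m^2$, so (C1) and (C2) hold for all real $\theta$ and $\gamma$. Also $\mu_2\asymp(n/m)^2$ and $\mu_3\asymp n^3/m^4$. If $v$ stays away from zero, the errors of $\hat\theta$ and $\hat\gamma$ have orders $n^{-1/2}$ and $m/n$. In the setting of Theorem~\ref{t:decay}, the decay parameter can be estimated consistently exactly when $n/m^{4/3}\to\infty$.
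\end{example}

\begin{example}[Random degrees]
In \eqref{model2}, let $\max_i|\alpha_i|=O(1)$ and $n/(m\log m)\to\infty$. The assumptions of Theorem~\ref{t:alpha} hold with $d_*\asymp D\asymp n/m$ in both of the following cases.
\begin{itemize}
\item[(a)] The function $h_0$ prescribes bounded actor degrees $b_j\ge2$, $n=o(m^2)$, and $\gamma$ is arbitrary.
\item[(b)] We have $h_0(\bb)=e^{\boldsymbol\beta^\top\bb}$ with $\beta_j=-\log m+O(1)$, $n\le m^{2-c}$, and $\gamma\le0$.
\end{itemize}
To check this, note that an actor who joins $k$ events increases $K$ by between $0$ and $\binom k2$. Condition on all other actors. In case (a), the law of the set chosen by actor $j$ is within constant factors of uniform. In case (b), each $k$-set has probability at most $(C/m)^k$, and each pair has probability at least $c/m^2$. In both cases $x_{ij}=1$ has conditional probability of order $1/m$. Chernoff bounds, applied one actor at a time, show that with probability tending to one all $d_i\asymp n/m$ and at least $cn$ actors have $b_j\ge2$. Hence $\mu_2\ge c(n/m)^2$. In case (b), a union bound allows $B=O(\log m/\log\log m)=o(\ell)$.
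\end{example}

\begin{example}[Equal actor degrees]
Let $\theta=0$ and $b_j=B$ for all $j$, under the assumptions of Theorem~\ref{t:phase}. Write $\bar c(k)$ for the average of the $c_j(k)$. Then $1-\bar c(2)\le K/S\le1-\bar c(k)+\lambda/k$. So $K/S\to1$ in probability if $\limsup(-\gamma)B/(2\ell)<1$, and $K/S\to0$ if the lower limit exceeds one. Now $\E K$ increases with $\gamma$. Hence any observed networks with $K/S$ bounded away from $0$ and $1$ have $\hat\gamma=-(2+o(1))\ell/B$. To first order, this estimate reflects only the degrees and the size of the network, and not the amount of closure observed.
\end{example}

\section{Summary and discussion}\label{s:discussion}

In sparse affiliation networks, three-path and alternating two-path effects admit Wald inference after conditioning on the degrees, and no block structure is needed. The range in which we prove this extends to a phase transition. Inside the range, $\gamma$ multiplies the number of pairs of events with two common actors by about $e^{-\gamma/\lambda}$, while closed two-paths remain rare. Beyond it, the most active actors concentrate on a small set of pairs of events.

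Several cases are not covered. We do not treat $\rho$ of order one, heavy-tailed actor degrees, or the two alternating statistics used together. Theorem~\ref{t:alpha} excludes the three-path term. We also do not determine the distribution of the estimators at or beyond the transition.

\section*{Appendix}

We begin with an expansion of the normalizing constant, from which the theorems will follow. Put $\kappa=-\gamma$.

Give actor $j$ a set of $b_j$ \emph{slots}, and event $i$ a set of $d_i$ \emph{stubs}. An \emph{edge} is now a pair $(s,u)$ of a slot and a stub. A \emph{matching} $A$ is a set of edges with distinct slots and distinct stubs. It is \emph{simple} if no actor is joined twice to the same event. An actor \emph{covers} a pair of events if it is joined to both, and $L_{ii'}(A)$ counts the actors that cover $\{i,i'\}$. Each network with degrees $(\bd,\bb)$ arises from $\prod d_i!\prod b_j!$ simple perfect matchings.

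Fix constants $\kappa_0\ge0$ and $\epsilon_0\in(0,1)$ such that, for large $n$,
\begin{equation}\label{k0}
\kappa_0\le(1-\epsilon_0)\kappa_1,\qquad\text{where }\kappa_1=2\ell/(B+1).
\end{equation}
Under (C1) and (C2) we can take $\kappa_0>\kappa_+$. Call a complex sequence $f$ \emph{admissible} if $f(0)=f(1)=0$ and $\Re f(L)\le\kappa_0(L-1)$ for $L\ge2$. Put
\[
g_f(A)=1\{A\text{ is simple}\}\exp\Bigl\{\sum_{i<i'}f(L_{ii'}(A))\Bigr\}.
\]
For a slot $s$ of $j$ and a stub $u$ of $i$, let $\bar b_s=(b_j-1)/B$, $\bar d_u=(d_i-1)/D$ and $W^t_{su}=W_{ij}\exp(t\bar b_s\bar d_u)$. Let $W^t(A)$ be the product of these weights over $A$. The matrix $W^0$ has all row and column averages equal to one. Its entries lie in $[c,C]$, and its scaling factors can be taken in $[c,C]$. Summing over perfect matchings $M$, define
\[
Z(t,f)=\frac1{N!}\sum_MW^t(M)g_f(M),\qquad Z^\circ(t)=\frac1{N!}\sum_MW^t(M).
\]
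By \eqref{R}, the conditional model corresponds to $t=0$ and $f=\kappa\psi$.

\begin{proposition}\label{p:exp}
Assume (C1) and \eqref{k0}, and put $\eta=\rho^{\epsilon_0/6}$. There is $t_0>0$ such that the following hold for small enough $\rho$, all complex $|t|\le t_0$ and all admissible $f,f'$.

(a) Neither $Z^\circ(t)$ nor $Z(t,f)$ vanishes, $\log|Z^\circ(t)|=O(N)$, and $\log|Z(t,f)/Z^\circ(t)|=O(\eta N)$.

(b) Let $k\in\{2,3\}$, and let $f'(L)=f(L)$ for $L<k$. Then $\log|Z(t,f')/Z(t,f)|=O(\mu_k+e^{-cN})$, and
\[
\log|Z(0,f')/Z(0,f)|=\mu_k\Re\bigl(e^{f'(k)}-e^{f(k)}\bigr)+O(\eta\mu_k+e^{-cN}).
\]

(c) Let $\theta=0$, and write $Z_l$ for $Z(0,f)$ at the event degrees $\bd+l(\mathbf e_i-\mathbf e_{i'})$. Whenever the degrees involved lie in $[0,D]$,
\[
\log|Z_1/Z_0|=O(\eta),\qquad \log|Z_2Z_0/Z_1^2|=O\bigl(\eta/\min(d_i+1,d_{i'}-1)\bigr).
\]
The constants depend only on $\theta,\kappa_0,\epsilon_0$ and the bound on $B/\ell$.
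\end{proposition}

We often use the following consequence of the Borel--Carath\'eodory and Cauchy inequalities.
\begin{itemize}
\item[(BC)] If $G$ is analytic on a fixed polydisc and $|\Re G|\le a$, then on any smaller polydisc its derivatives of each positive order are $O(a)$.
\end{itemize}

The proposition needs three lemmas. The first is the source of the threshold.

\begin{lemma}\label{l:forest}
Let $G$ be a graph on the events with degrees at most $DB$, and let $1\le k\le B$. For a $k$-tuple $\mathbf u$ of stubs, let $Y_G(\mathbf u)$ be the number of edges of $G$ among the events of $\mathbf u$. For all $a\ge0$,
\begin{equation}\label{f1}
N^{-k}\sum_{\mathbf u}e^{aY_G(\mathbf u)}\le k^k\exp\{(k-1)(ak/2-\ell)_+\}.
\end{equation}
If $u_1,u_2$ are fixed and their events are adjacent in $G$, then
\begin{equation}\label{f2}
N^{-(k-2)}\sum_{u_3,\dots,u_k}e^{\kappa_1(Y_G(\mathbf u)-1)}\le k^k.
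\end{equation}
\end{lemma}

\begin{proof}
Form a graph on $\{1,\dots,k\}$ as follows. Represent each event of $\mathbf u$ by its first index, join the representatives of adjacent events, and leave the other indices isolated. Choose a rooted spanning tree in each component. There are at most $k^k$ such forests. Given the forest, there are at most $N$ choices for the stub at a root, and at most $DB\cdot D=\rho N$ for any other stub once its parent is known. A component with $l$ vertices has at most $\binom l2\le(l-1)k/2$ edges. It therefore contributes at most $(\rho e^{ak/2})^{l-1}$, which gives \eqref{f1}.

For \eqref{f2}, choose the forest so that $1$ is a root and $2$ is its child. If their component has $l$ vertices, it has $l-2$ free stubs and at most $\binom l2-1\le(l-2)(B+1)/2$ edges besides $\{1,2\}$. Since $\rho e^{\kappa_1(B+1)/2}=1$, every component contributes at most one.
\end{proof}

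Let $Y(A)=\sum_{i<i'}(L_{ii'}(A)-1)_+$. For any ordering of the actors, $Y(A)=\sum_jY_j$, where $Y_j$ counts the pairs covered by both $j$ and an earlier actor.

Two actors are \emph{linked} in $A$ if they cover a common pair. A matching is \emph{connected} if the links connect all the actors that it uses. A \emph{short cycle} is a double edge or a four-cycle. A \emph{polymer} is a nonempty connected matching in which every edge lies on a short cycle. A \emph{$k$-two-path} is a matching of $2k$ edges in which $k$ actors cover the same pair. Note that $\mu_k$ is the sum of $N^{-2k}W^0(A)$ over all $k$-two-paths $A$.

\begin{lemma}\label{l:polymer}
Assume (C1) and \eqref{k0}, and fix $C_0\ge1$. Let $A_0$ be a single edge or a $k$-two-path with $k\le3$. For small enough $\rho$,
\[
\sum_{\text{polymers }A\supsetneq A_0}(C_0/N)^{|A|}e^{\kappa_0Y(A)}\le N^{-|A_0|}\rho^{\epsilon_0/5}.
\]
\end{lemma}

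\begin{proof}
Put $a_0=|A_0|$ and fix $a>a_0$. In the next two sums, $A$ ranges over polymers that contain $A_0$ and have $a$ edges. We claim that
\begin{align}
\sum_AN^{-(a-a_0)}e^{\kappa_1(Y(A)-2)}&\le B^{7a},\label{s1}\\
\sum_AN^{-(a-a_0)}&\le8^a(17B^2\rho)^{(a-a_0)/4}.\label{s2}
\end{align}
In both counts, each edge outside $A_0$ carries the weight $1/N$.

For \eqref{s1}, take a spanning tree of the links. Root it at an actor of $A_0$, with the other actors of $A_0$ as the first children of the root. There are at most $4^a$ ordered tree shapes, and at most $2^a$ choices for the numbers $k_j$ of edges at the vertices. Expose the actors in breadth-first order. The pairs covered so far always form a graph with degrees at most $DB$. We bound the contribution of each actor, including its factor $e^{\kappa_1Y_j}$.

The root contributes at most $B^{k_j}$, from the choice of its slots. Any other actor of $A_0$ already has two edges on a covered pair. By \eqref{f2}, it contributes at most $B^{k_j}k_j^{k_j}e^{\kappa_1}$. There are at most two such actors, and their factors $e^{\kappa_1}$ are offset by the $-2$ in \eqref{s1}.

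For an actor outside $A_0$, first choose a pair that it shares with its parent, in at most $B^2$ ways. Choose the actor and two of its slots in at most $BN$ ways, and the two stubs in at most $D^2$ ways. These choices have total weight at most $B^2\rho$. By \eqref{f2}, the rest contributes at most $B^{k_j}k_j^{k_j}e^{\kappa_1}$. Since $\rho e^{\kappa_1}\le1$, the product is at most $B^{4k_j}$. The sum in \eqref{s1} is thus at most $(8B^4)^a\le B^{7a}$.

For \eqref{s2}, grow $A$ from $A_0$, visiting actors in their order of appearance. At the current actor, add short cycles of $A$ through that actor, one at a time, each containing a new edge. When none is left, move to the next actor. This recovers all of $A$, because $A$ is a polymer. There are at most $8^a$ sequences of the instructions ``add'' and ``move'', and at least $(a-a_0)/4$ additions are made.

Consider one addition. Delete a new edge from the cycle, and explore the remaining path outward from the current actor. A step from an actor has weight at most $B$ along old edges and $BN/N$ along new ones, so at most $2B$ in all. Likewise, a step from an event has weight at most $2D$. The deleted edge has both ends known, so it has weight at most $BD/N$. In a four-cycle, that edge either meets the current actor or does not. The total weight of an addition is therefore at most
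\[
\{2(2B)^2(2D)+2B\}BD/N\le17B^2\rho<1 .
\]
This proves \eqref{s2}.

Apply H\"older's inequality to \eqref{s1} and \eqref{s2} with powers $\kappa_0/\kappa_1$ and $1-\kappa_0/\kappa_1\ge\epsilon_0$. It gives
\[
\sum_AN^{-(a-a_0)}e^{\kappa_0Y(A)}\le e^{2\kappa_0}(8B^7)^a(17B^2\rho)^{\epsilon_0(a-a_0)/4}.
\]
Multiply by $C_0^a$ and sum over $a>a_0$. The lemma follows because $a\le7(a-a_0)$ and $B=O(\log(1/\rho))$.
\end{proof}

The third lemma says that a Laplace integral stays nonzero under complex perturbations as large as a small multiple of $N$.

\begin{lemma}\label{l:laplace}
Let $p\le C\log N$, and fix $r\in(0,1)$. Let $F$ be analytic and bounded by $C$ on the Euclidean ball $|y|<r$ in $\mathbb C^p$. Suppose that $F(0)=0$, $F'(0)=0$, $\Re F(y)\le-c|y|^2$ for real $y$, and $\Im F''(0)$ has Hilbert--Schmidt norm at most $C$. For $\phi$ analytic on the ball, with supremum norm $\|\phi\|$, put
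\[
I(\phi)=\int_{y\in\mathbb R^p,\ |y|\le r/2}e^{NF(y)+\phi(y)}\,dy .
\]
For each $c_1>0$ there is $\delta>0$ such that, for large $N$ and $\|\phi\|\le2\delta N$, we have $I(\phi)\ne0$ and $\bigl|\log|I(\phi)|\bigr|\le c_1N$. For $\|\phi\|\le\delta N$, the directional derivatives of $\log I$ satisfy
\begin{equation}\label{der}
\begin{split}
(\log I)'(\phi)[\chi]&=\chi(0)+O\bigl((N^{-1/5}+\|\phi\|/N)\|\chi\|\bigr),\\
(\log I)''(\phi)[\chi,\chi']&=O(\|\chi\|\|\chi'\|/N).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Cauchy's estimates on the ball do not depend on $p$. Put $G=F+\phi/N$. The symmetric matrix $-F''(0)$ has real part at least $2cI_p$, so its inverse is bounded. For small $\delta$, the contraction principle gives a critical point $y_0$ of $G$ with $|y_0|=O(\delta)$ and $G(y_0)=O(\delta)$.

The function $G(y_0+y)-G(y_0)-F(y)$ is $O(\delta)$ for $|y|\le3r/4$ and vanishes to second order at $0$. By Schwarz's lemma it is $O(\delta|y|^2)$. Hence $\Re\{G(y_0+y)-G(y_0)\}\le-c|y|^2/2$ for real $|y|\le r/2$. Also, $H=-G''(y_0)$ is within $O(\delta)$ of $-F''(0)$ in operator norm.

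Translate the domain of integration by $y_0$. By Stokes' theorem, this changes the integral by at most $C\exp\{-N(cr^2/4-O(\delta))\}$. For $|y|\le N^{-2/5}$, the cubic remainder of $NG(y_0+y)$ is $O(N^{-1/5})$. The rest of the ball contributes at most $|e^{NG(y_0)}|(C/N)^{p/2}e^{-cN^{1/5}/4}$. For small $\delta$, therefore,
\[
I(\phi)=e^{NG(y_0)}(2\pi/N)^{p/2}\bigl\{(\det H)^{-1/2}+O(N^{-1/5})(\det\Re H)^{-1/2}\bigr\}.
\]
For a real symmetric matrix $E$, we have $|\det(I_p+\mathrm iE)|\le\exp(\|E\|_{\rm HS}^2/2)$. Consequently
\[
|\det H|/\det\Re H\le\exp(C\|\Im H\|_{\rm HS}^2)\le\exp(C+C\delta^2p)\le CN^{1/10}
\]
if $\delta$ is small. So the first term in braces dominates, and $\log|I(\phi)|=O(\delta N+\log^2N)$.

Applying (BC) on complex planes through $\phi$, rescaled by $\delta N$, gives the second estimate in \eqref{der}. At $\phi=0$ we have $y_0=0$, and the ratio of determinants is bounded. The same approximation then gives $\int\chi e^{NF}/\int e^{NF}=\chi(0)+O(N^{-1/5}\|\chi\|)$. Integrating the second estimate from $0$ to $\phi$ gives the first.
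\end{proof}

We use the theorem of \citet{KP} in the following form. Consider finitely many objects $A$, with sizes $|A|\ge1$, complex activities $z(A)$, and a symmetric, reflexive incompatibility relation $\nsim$. Let $\Xi$ be the sum of $\prod z(A)$ over all pairwise compatible families. Suppose that $\eta\le1$ and
\begin{equation}\label{KP1}
\sum_{A'\nsim A}|z(A')|e^{2|A'|}\le\eta|A|\quad\text{for all }A .
\end{equation}
A \emph{cluster} $\Gamma$ is a family that is connected under $\nsim$. Write $|\Gamma|=\sum_{A\in\Gamma}|A|$, and $\Gamma\nsim A$ if some member of $\Gamma$ is incompatible with $A$. Then $\Xi\ne0$, and
\begin{equation}\label{KP2}
\log\Xi=\sum_\Gamma\Phi(\Gamma),\qquad\sum_{\Gamma\nsim A}|\Phi(\Gamma)|e^{|\Gamma|}\le\eta|A|.
\end{equation}
The term $\Phi(\Gamma)$ depends only on the activities and incompatibilities within $\Gamma$, and is analytic in the activities. The expansion also holds for every subcollection of the objects.

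\begin{proof}[\bf Proof of Proposition~\ref{p:exp}]
\emph{Step 1: polymers.} Put $w(A)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}g_f(A')$. Then $g_f(M)=\sum_{A\subset M}w(A)$ and $|w(A)|\le2^{|A|}e^{\kappa_0Y(A)}$. If an edge of $A$ lies on no short cycle, adding it to a subset of $A$ does not change $g_f$, so $w(A)=0$. Moreover $g_f$, and hence $w$, factorizes over connected components.

Call two polymers compatible if they have no common actor, stub or covered pair. Matchings in which every edge lies on a short cycle correspond exactly to compatible families of polymers. We also have
\begin{equation}\label{per}
Z(t,f)=\frac1{N!}\sum_Aw(A)W^t(A)\operatorname{per}(W^t\setminus A),
\end{equation}
where $W^t\setminus A$ is the matrix with the slots and stubs of $A$ deleted. The term $A=\emptyset$ is $Z^\circ(t)$.

\emph{Step 2: a factorization of $W^t$.} All dot products below are bilinear. The exponential series gives $W^t_{su}=\tilde\xi^t_s\cdot\tilde\omega_u$, where
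\[
\tilde\xi^t_s=r'_j\bigl((\theta+t)^l\bar b_s^l/\sqrt{l!}\bigr)_{l\ge0},\qquad
\tilde\omega_u=r_i\bigl(\bar d_u^l/\sqrt{l!}\bigr)_{l\ge0}
\]
have bounded Euclidean norms. Let $\xi_*$ and $\omega_*$ be the averages of $\tilde\xi^0_s$ and $\tilde\omega_u$. Put $\xi^t_s=\tilde\xi^t_s-\xi_*$ and $\omega_u=\tilde\omega_u-\omega_*$. Because $W^0$ has unit row and column averages,
\[
W^t_{su}=c^t_s+\xi^t_s\cdot\omega_u,\qquad c^t_s:=\tilde\xi^t_s\cdot\omega_*=1+O(|t|),\qquad \xi^t_s=\xi^0_s+O(|t|).
\]
Fix $t$, and project each $\omega_u$ on the real span of all the vectors $\xi^0_s$, $\Re\xi^t_s$ and $\Im\xi^t_s$. These vectors depend on $s$ only through the degree of its actor. We may therefore work in dimension $p\le3B=O(\log N)$.

The families $\xi^0_s$ and $\omega_u$ have mean zero. Let $\Sigma_1$ and $\Sigma_2$ be their covariance matrices. The matrix $W^0/N$ is doubly stochastic with entries at least $c/N$, so
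\[
\|\Sigma_1^{1/2}\Sigma_2^{1/2}\|=\|(W^0-\mathbf 1\mathbf 1^\top)/N\|\le1-c .
\]
Choose constants $\epsilon_1>0$ and $\tau\in(0,1)$ with $(1-c)^2+\epsilon_1\|\Sigma_2\|\le\tau^2$. Multiply the vectors $\xi$ by $\tau^{1/2}(\Sigma_1+\epsilon_1I_p)^{-1/2}$, and the vectors $\omega$ by the inverse of this matrix. This preserves the dot products and, up to constants, the bounds above. Both covariance matrices are now at most $\tau I_p$.

\emph{Step 3: a Gaussian integral.} For $(\zeta_0,\zeta)\in\mathbb C\times\mathbb C^p$, put $U^t_s=c^t_s\zeta_0+\xi^t_s\cdot\zeta$ and $U'_u=\bar\zeta_0+\omega_u\cdot\bar\zeta$. If the coordinates are independent standard complex Gaussians, then $\E\,U^t_sU'_u=W^t_{su}$. The Wick formula states that $\E\prod_sU^t_s\prod_uU'_u$, taken over equally many slots and stubs, is the corresponding permanent. Insert this in \eqref{per}, rescale by $\sqrt N$, and integrate out the common phase. We get
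\begin{equation}\label{int}
Z(t,f)=c_N\int_{\zeta_0>0}\zeta_0e^{N(1-\zeta_0^2-|\zeta|^2)}\sum_A\frac{w(A)W^t(A)}{N^{|A|}}\prod_{s\notin A}U^t_s\prod_{u\notin A}U'_u\;d\zeta_0\,d\zeta,
\end{equation}
where $c_N=2\pi(N/\pi)^{p+1}N^Ne^{-N}/N!=e^{o(N)}$.

Use the real coordinates $y=(\zeta_0-1,\Re\zeta,\Im\zeta)$, and let
\[
F(y)=1-\zeta_0^2-|\zeta|^2+\frac1N\sum_s\log U^0_s+\frac1N\sum_u\log U'_u .
\]
For small constants $r$ and $t_0$, all the forms $U^t_s,U'_u$ stay within $1/2$ of one on the complex ball $|y|<r$. So $F$ extends to a bounded analytic function there, with $F(0)=0$ and $F'(0)=0$. Put $\nu=\zeta_0^2+\tau|\zeta|^2$. For real $y$, the averages of $|U^0_s|^2$ and $|U'_u|^2$ are at most $\nu$. By concavity of the logarithm,
\begin{equation}\label{Fb}
\Re F(y)\le\log\nu+1-\nu-(1-\tau)|\zeta|^2\le-c|y|^2 .
\end{equation}
The Hessians of the two logarithmic averages are averages of bounded rank-one matrices, so their Hilbert--Schmidt norms are bounded. Thus Lemma~\ref{l:laplace} applies to $F$, in dimension $2p+1$.

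We next bound the part of \eqref{int} with $|y|>r/2$. Replace each modulus $|U|$ by $(|U|^2+\epsilon_2)^{1/2}$, which is at least $\epsilon_2^{1/2}$. By the inequality of arithmetic and geometric means, the two products in \eqref{int} together have modulus at most $\epsilon_2^{-|A|}e^{C|t|N}(\nu+\epsilon_2)^N$. Lemma~\ref{l:polymer}, summed over the $N^2$ single edges $A_0$, gives
\[
\sum_A|w(A)|\Bigl(\frac C{\epsilon_2N}\Bigr)^{|A|}\le\exp\Bigl\{\sum_{\text{polymers }A}|w(A)|\Bigl(\frac C{\epsilon_2N}\Bigr)^{|A|}\Bigr\}=e^{o(N)} .
\]
The middle expression in \eqref{Fb} depends only on $(\zeta_0,|\zeta|)$. It is negative away from $(1,0)$ and decreases quadratically at infinity. For small constants $\epsilon_2$ and $t_0$, the integrand on $|y|>r/2$ is therefore at most $\zeta_0e^{-cN(1+|y|^2)}$. Its integral is at most $e^{-2c_1N}$ for some $c_1>0$. Take $\delta$ from Lemma~\ref{l:laplace} for this $c_1$.

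\emph{Step 4: the cluster expansion.} On the ball, the integrand in \eqref{int} equals $e^{NF+\phi_t}\Xi$. Here $\phi_t=\log\zeta_0+\sum_s\log(U^t_s/U^0_s)$, and $\Xi$ is the polymer sum with activities
\[
z(A)=w(A)\prod_{(s,u)\in A}\frac{W^t_{su}}{NU^t_sU'_u},\qquad|z(A)|\le(C/N)^{|A|}e^{\kappa_0Y(A)} .
\]
Reduce $t_0$ so that $\|\phi_t\|\le\delta N/2$. Add the single edges as further objects of activity zero, with the same rule of compatibility.

A polymer incompatible with $A$ strictly contains an edge at an actor of $A$, an edge at a stub of $A$, or a $1$-two-path on a pair covered by $A$. The numbers of these are at most $|A|BN$, $|A|N$ and $|A|B\cdot BND^2$. By Lemma~\ref{l:polymer}, the left side of \eqref{KP1} is at most $|A|(B+1+B\rho)\rho^{\epsilon_0/5}\le\eta|A|$. Applying \eqref{KP2} to a single edge at a stub $u$ gives
\begin{equation}\label{stub}
\sum_{\Gamma\text{ using }u}|\Phi(\Gamma)|e^{|\Gamma|}\le\eta .
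\end{equation}
Hence $\log\Xi$ is analytic on the ball and $\|\log\Xi\|\le\eta N$. By Step 3 and Lemma~\ref{l:laplace},
\begin{equation}\label{ZI}
Z(t,f)=c_NI(\phi_t+\log\Xi)(1+O(e^{-c_1N})),\qquad Z^\circ(t)=c_NI(\phi_t)(1+O(e^{-c_1N})).
\end{equation}
Together with \eqref{der}, this proves (a).

\emph{Step 5: proof of (b).} Let $z'$ and $\Xi'$ correspond to $f'$. Condition \eqref{KP1} holds along the segment from $z$ to $z'$. On that segment,
\[
\frac{\partial\log\Xi}{\partial z(A)}=\exp\Bigl\{-\sum_{\Gamma\nsim A}\Phi(\Gamma)\Bigr\}=1+O(\eta e^{|A|}).
\]
We have $z'(A)=z(A)$ unless $A$ contains a $k$-two-path. If $A$ is itself a $k$-two-path, then $w(A)$ changes by $e^{f'(k)}-e^{f(k)}$. There are $O(\mu_kN^{2k})$ such paths, so by Lemma~\ref{l:polymer} the larger polymers contribute $O(\eta\mu_k)$. Thus $\chi=\log\Xi'-\log\Xi$ satisfies
\[
\|\chi\|=O(\mu_k),\qquad\chi(0)=\mu_k\bigl(e^{f'(k)}-e^{f(k)}\bigr)+O(\eta\mu_k).
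\]
Now apply \eqref{der} and \eqref{ZI}. At $t=0$, use $\|\phi_0\|=O(1)$ and $N^{-1/5}\le\eta$.

\emph{Step 6: proof of (c).} For $\theta=t=0$ we have $p=0$, and $F$ and $\phi_0$ do not depend on the degrees. Changing $\bd$ amounts to moving stubs from $i'$ to $i$. Let $\Xi_l$ be the polymer sum after $l$ moves. Regard each $\Gamma$ as a set of matchings, with $\Phi(\Gamma)=0$ if it is not a cluster. Then $\Phi(\Gamma)$ depends only on the events of the stubs that $\Gamma$ uses. By \eqref{stub}, each move changes $\log\Xi$ by at most $2\eta$.

Now take two stubs $u,u'$ of $i'$, and consider their four assignments to $i$ and $i'$. In $\log\Xi_2-2\log\Xi_1+\log\Xi_0$, every cluster cancels unless it uses both stubs. In each assignment, the event of $u'$ has at least $k_*=\min(d_i+1,d_{i'}-1)$ stubs other than $u$. These stubs play symmetric roles, so
\[
\sum_{\Gamma\text{ using }u,u'}|\Phi(\Gamma)|\le k_*^{-1}\sum_{\Gamma\text{ using }u}|\Gamma|\,|\Phi(\Gamma)|\le\eta/k_* .
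\]
By \eqref{der} and \eqref{ZI}, the first difference of $\log|Z_l|$ is $O(\eta)$. The second is $O(\eta/k_*+\eta^2/N+e^{-c_1N})=O(\eta/k_*)$.
\end{proof}

\subsection*{Appendix A: Proofs for Theorems~\ref{t:main} and \ref{t:decay}}

Take $\kappa_0>\kappa_+$ in \eqref{k0}. Then $(\kappa+z)\psi$ is admissible for all small complex $z$.

\begin{proof}[\bf Proof of Theorem~\ref{t:main}]
The cumulant generating function of $(T/(BD),R)$ is
\[
\Lambda(t,z)=\log\{Z(t,(\kappa+z)\psi)/Z(0,\kappa\psi)\}.
\]
By Proposition~\ref{p:exp}, it is analytic on a fixed polydisc. Suppose that $\mu_2\to\infty$. Apply (BC) to each of
\[
\Lambda(t,0),\quad\Lambda(t,0)-\log\frac{Z^\circ(t)}{Z^\circ(0)},\quad\Lambda(t,z)-\Lambda(t,0),\quad\Lambda(0,z)-\mu_2e^{\kappa/\lambda}(e^{z/\lambda}-1).
\]
Near the origin, $\Lambda_{ttt}=O(N)$ and every derivative involving $z$ is $O(\mu_2)$. At the origin,
\[
V_\theta=V^\circ+O(\eta N),\qquad\E R\sim\lambda^{-1}e^{\kappa/\lambda}\mu_2,\qquad V_\gamma\sim\lambda^{-2}e^{\kappa/\lambda}\mu_2 .
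\]
Here $V^\circ$ is the variance of $\sum_{(s,u)\in M}\bar b_s\bar d_u$ when the perfect matching $M$ has probability proportional to $W^0(M)$.

To bound $V^\circ$ from below, split the slots into pairs, leaving out one if $N$ is odd. Condition on the unordered pair of stubs matched to each pair of slots. The orientations are then independent, and each has probability at least $c$. Reversing one changes the sum by $\pm(\bar b_s-\bar b_{s'})(\bar d_u-\bar d_{u'})$. A transposition changes $W^0(M)$ by a bounded factor, so the stubs matched to two given slots have a law within constant factors of uniform. Hence
\[
V^\circ\ge c\Var(d_I/D)\sum_{\text{pairs}}(\bar b_s-\bar b_{s'})^2 .
\]
Averaging over all pairings gives $V^\circ\ge cNv$.

Since $v=\rho^{o(1)}$, we have $\eta N=o(Nv)$, and so $cNv\le V_\theta\le CN$. Also $N=o(V_\theta^{3/2})$ and $\mu_2=O(D^2B^2)=O(B\rho N)=o(V_\theta)$. The correlation of the two statistics is $O((\mu_2/V_\theta)^{1/2})\to0$. Taylor's formula now shows that the cumulant generating function of the standardized pair $\mathbf U$ tends to $|\mathbf a|^2/2$, locally uniformly in $\mathbf a\in\mathbb R^2$. Thus $\mathbf U\to N(0,I_2)$ in distribution.

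The log-likelihood ratio at $(\theta+a_1V_\theta^{-1/2},\kappa+a_2V_\gamma^{-1/2})$ is $\mathbf a^\top\mathbf U-|\mathbf a|^2/2+o(1)$, locally uniformly. It is strictly concave, because the covariance matrix is nonsingular. Compare its value at $\mathbf U$ with its values on a small circle around $\mathbf U$. This shows that, with probability tending to one, it has a unique maximizer, which equals $\mathbf U+o_p(1)$. The bounds on third derivatives show that $V_\theta$ and $V_\gamma$ change by factors $1+o_p(1)$ at the estimates. If $\theta$ is known, the same argument applies to $\Lambda(0,z)$ alone. This proves (i).

For (ii), the likelihood ratio of a real sequence $f'$ against $f$ has second moment
\begin{equation}\label{chi}
Z(0,2f'-f)\,Z(0,f)/Z(0,f')^2
\end{equation}
under $f$. Take $f=-\gamma\psi$ and $f'=-\gamma'\psi$. By Proposition~\ref{p:exp}(b), \eqref{chi} is bounded. By the Cauchy--Schwarz inequality, events of vanishing probability under $\gamma$ also have vanishing probability under $\gamma'$. An estimator that tends to $\gamma$ under $\gamma$ must therefore do so under $\gamma'$ as well.
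\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:decay}]
Let $f=\kappa\psi$. A $2$-two-path extends to a $3$-two-path in at most $BND^2$ ways, so $\mu_3\le C\rho\mu_2$. Hence $\mu_3\to\infty$ implies $\mu_2\to\infty$. For $k=2,3$, apply Proposition~\ref{p:exp}(b) and (BC) with $f'(L)=f(L)+z1\{L=k\}$. We obtain $\E M_k\sim\mu_ke^{f(k)}$ and $\Var M_k=O(\mu_k)$, so $\hat a_k\to f(k)$ in probability. Since $f(2)=-\gamma/\lambda\ne0$ and $f(3)=(3-1/\lambda)f(2)$, the estimators are consistent.

If $\mu_3=O(1)$, take $\lambda'>\lambda$ close to $\lambda$, and $\gamma'=\gamma\lambda'/\lambda$. The corresponding sequence $f'$ has $f'(2)=f(2)$. The two functions $\psi$ differ by at most $\lambda'-\lambda$, so $f'$ and $2f'-f$ are admissible. Proposition~\ref{p:exp}(b) with $k=3$ shows that \eqref{chi} is bounded, and we conclude as before.
\end{proof}

\subsection*{Appendix B: Proof for Theorem~\ref{t:alpha}}

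Fix $i\ne i'$, and put $\delta=\alpha_i-\alpha_{i'}$. Condition on $\bb$, on $d_+=d_i+d_{i'}$ and on all other event degrees. We need only consider conditioning values compatible with a member of $\mathcal D_n$. Let $\bd(l)$ be the sequence with $d_i=l$. Its entries are at most $2D$, so Proposition~\ref{p:exp} applies for all $0\le l\le d_+$, with $2D$ in place of $D$. Note also that $m\ge N/D\to\infty$.

Let $\pi(l)$ be the conditional probability that $d_i=l$. Then
\begin{equation}\label{ratio}
\frac{\pi(l+1)}{\pi(l)}=e^{\delta-\Delta(l)},\qquad\Delta(l)=\log\frac{Q(\bd(l);\gamma)}{Q(\bd(l+1);\gamma)} .
\end{equation}
We have $Q(\bd;\gamma)=e^{\gamma S}N!\,Z(0,\kappa\psi)/(\prod d_i!\prod b_j!)$. So Proposition~\ref{p:exp}(c) gives
\begin{align}
\Delta(l)&=\log\frac{l+1}{d_+-l}+O(\eta),\label{D1}\\
\Delta(l+1)-\Delta(l)&=(1+O(\eta))\Bigl\{\log\frac{l+2}{l+1}+\log\frac{d_+-l}{d_+-l-1}\Bigr\}.\label{D2}
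\end{align}
In particular, $\pi$ is log-concave.

By (BC), the derivative of $\Delta(l)$ with respect to $\gamma$ is $O(\eta)$ near the true value. Theorem~\ref{t:main} and $\mu_2\ge cD$ give $\hat\gamma-\gamma=O_p(D^{-1/2})$. Hence $\hat\delta_{ii'}=\Delta(d_i)+o_p(D^{-1/2})$, uniformly over all pairs. It suffices to prove both assertions for $\Delta(d_i)$.

Put $\epsilon_n=(\log m/d_*)^{1/2}$ and $k=\lceil(d_*\log m)^{1/2}\rceil=o(d_*)$. Suppose that $\min(l,d_+-l)\ge d_*$. By \eqref{D2}, $\Delta$ varies by at most $C_1\epsilon_n$ on $[l-k,l+k]$. If $\Delta(l)-\delta\ge(C_1+3)\epsilon_n$, then \eqref{ratio} gives $\pi(l)/\pi(l-k)\le m^{-3}$. By log-concavity, the same bound holds with any $l'\ge l$ in place of $l$. Summing gives $\sum_{l'\ge l}\pi(l')\le m^{-3}$. Apply this to the smallest such $l$, and treat the lower tail in the same way. Conditionally, we obtain
\begin{equation}\label{tail}
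\PP\bigl\{(\bd,\bb)\in\mathcal D_n,\ |\Delta(d_i)-\delta|\ge(C_1+3)\epsilon_n\bigr\}\le2m^{-3}.
\end{equation}
A union bound over the pairs proves the first assertion.

For the second, note that with probability tending to one the conditional probability of $\mathcal D_n$ is at least $1/2$. In that case, \eqref{tail} provides an $l$ with $\min(l,d_+-l)\ge d_*$ and $\Delta(l)=\delta+o(1)$. The function $\Delta$ crosses $\delta$ at a mode $l_0$ of $\pi$. By \eqref{D1}, $\min(l_0,d_+-l_0)\ge d_*/2$ for large $n$. Put $s^2=\{1/l_0+1/(d_+-l_0)\}^{-1}$, which tends to infinity. For $l-l_0=O(s)$, \eqref{D2} and \eqref{ratio} give
\[
s\{\Delta(l)-\delta\}=\frac{l-l_0}s+o(1),\qquad\log\frac{\pi(l)}{\pi(l_0)}=-\frac{(l-l_0)^2}{2s^2}+o(1).
\]
Log-concavity then gives exponential tails on the scale $s$. Hence $(d_i-l_0)/s$ and $s\{\Delta(d_i)-\delta\}$ both tend to $N(0,1)$. Since $s^2(1/d_i+1/d_{i'})\to1$ in probability, the proof is complete. \qed

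\subsection*{Appendix C: Proof for Theorem~\ref{t:phase}}

We shall bound certain exponential moments by $e^{o(N\ell)}$. The three-path term changes probabilities by a factor $e^{O(N)}$, so we may assume that $\theta=0$. Write $\E_0$ for expectation over a uniform perfect matching, and put
\[
Z=\E_0[1\{\text{simple}\}e^{\kappa R}],\qquad\Psi=\sum_{j:b_j\ge2}(b_j-1)(\kappa b_j/2-\ell)_+ .
\]

\begin{lemma}\label{l:lower}
Under the assumptions of Theorem~\ref{t:phase}, $\log Z\ge\Psi-o(N\ell)$.
\end{lemma}

\begin{proof}
For $\kappa\le0$, this follows from Proposition~\ref{p:exp}(a) with $\kappa_0=0$. Let $\kappa>0$, and fix a small $\delta>0$. Among the actors that contribute to $\Psi$, choose a set $J$ that has at most $(1-\delta)N$ slots and omits at most $\delta N+B$ of their slots. The omitted actors contribute $O(\delta N\ell)$ to $\Psi$.

Sort the events into the degree classes $[2^ld_*,2^{l+1}d_*)$. Divide each class into blocks of $m_0=\lceil d_*/\ell+8B/\delta\rceil$ events. The events left over have at most $4m_0D=o(N)$ stubs. Reveal the edges of the actors of $J$, one actor at a time. Call a block \emph{open} if at least a fraction $\delta/2$ of its stubs is unused when the actor's turn begins. We require each actor to join distinct events of one open block.

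At least $\delta N$ stubs are always unused, so at least $\delta N/4$ unused stubs lie in open blocks. Any of them will do for the actor's first slot. Suppose that the chosen block has degrees in $[a,2a)$. Each later slot then has at least
\[
\delta m_0a/2-2aB\ge\delta m_0a/4\ge\delta d_*^2/(4\ell)=N\rho\,e^{-o(\ell)}
\]
acceptable stubs. The requirement is therefore met with probability at least $\exp\{-\ell\sum_J(b_j-1)-o(N\ell)\}$. The rest of the matching is uniform on at least $\delta N$ slots. By Proposition~\ref{p:exp}(a) with $f=0$, it is simple with probability $e^{-o(N)}$.

The actors of $J$ cover only pairs inside blocks, and there are at most $mm_0/2\le Nm_0/d_*$ such pairs. Since $\psi$ is nondecreasing and $\psi(L)\ge L-\lambda$, we have $R\ge\sum_J\binom{b_j}2-\lambda Nm_0/d_*$. Also $\kappa m_0/d_*=o(\ell)$, because $\kappa B=O(\ell)$ and $d_*\to\infty$. Thus $\log Z\ge\Psi-O(\delta N\ell)-o(N\ell)$. Let $\delta\to0$.
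\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:phase}]
Fix an ordering of the actors and numbers $a_j\ge0$. Apply \eqref{f1} to one actor at a time, and use $N!\ge(N/e)^N$. This gives
\begin{equation}\label{upper}
\E_0\exp\Bigl(\sum_ja_jY_j\Bigr)\le(eB)^N\exp\Bigl\{\sum_{j:b_j\ge2}(b_j-1)(a_jb_j/2-\ell)_+\Bigr\},
\end{equation}
where $(eB)^N=e^{o(N\ell)}$. Recall also that $\kappa R\le\kappa_+\sum_jY_j$.

First take $a_j=\kappa_++\epsilon\ell/b_j$ on $J_-$, and $a_j=\kappa_+$ elsewhere. The sum on the right of \eqref{upper} equals $\Psi$. By Lemma~\ref{l:lower}, in the conditional model,
\[
\E\exp\Bigl(\epsilon\ell\sum_{j\in J_-}Y_j/b_j\Bigr)\le e^{o(N\ell)}.
\]
Hence $\sum_{J_-}Y_j/b_j=o_p(N)$. The same holds for the counts $Y'_j$ in the reverse ordering. A pair covered by $j$ and another actor is counted by $Y_j$ or $Y'_j$. So $b_jc_j(2)\le4(Y_j+Y'_j)/b_j$, which proves the first limit.

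Now suppose that $J_+$ is nonempty, and place its actors first. Take $a_j=\kappa-\epsilon\ell/b_j$ on $J_+$, and $a_j=\kappa$ elsewhere. The sum in \eqref{upper} equals $\Psi-\epsilon\ell\sum_{J_+}\binom{b_j}2/b_j$. As before, we obtain
\[
\sum_{j\in J_+}\frac{\binom{b_j}2-Y_j}{b_j}=o_p(N).
\]
The numerators add up to the number of distinct pairs covered by $J_+$, and this number is therefore $o_p(NB)$. Consequently, only $o_p(NB)$ two-paths through $J_+$ lie on pairs with $L_{ii'}<k$. Every $j\in J_+$ has $b_j\ge2\ell/\kappa\ge cB$. Thus
\[
\sum_{j\in J_+}b_j\{1-c_j(k)\}\le\frac CB\sum_{j\in J_+}\binom{b_j}2\{1-c_j(k)\}=o_p(N),
\]
which is the second limit.
\end{proof}

\end{document}
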